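# Byzantine-Resilient Decentralized Learning over Thin Links: Sparse M-Estimation without the Cost of Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse parameter in $\mathbb R^p$ over a network of $m$ nodes with $n$ samples each. Every neighborhood has at least $d$ members, of which a fraction at most $\alpha$ is Byzantine. The convergence theorem of Li (2024) for this problem sends $p$ numbers over every link and has an error term of order $p/\sqrt n$. We keep its linear rate and reduce both quantities. Up to logarithmic factors, our results are as follows. On an arbitrary graph, with $\alpha$ bounded away from $1/2$, a polynomial-time algorithm reaches error $\alpha\sqrt{s/n}+\sqrt{s/(nd)}$ with $s+p/(d+\alpha^2d^2)$ numbers per link. On every graph with $m\le d^{O(1)}$, with $\alpha$ below a constant and $d\gtrsim s/\alpha^2$, a second algorithm reaches error $\alpha/\sqrt n$, which is optimal even under unlimited communication. It sends $s+sp/(\alpha^2d)+p/d^{1-\nu}$ numbers per link, for any fixed $\nu>0$. Its analysis rests on a routing theorem for random-walk bridges that needs no expansion or connectivity assumption.

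**Keywords:** Byzantine robustness, decentralized learning, sparse M-estimation, communication complexity, robust aggregation, random walks.

## 1 Introduction

A decentralized network has no trusted server. Each node learns from its own sample and from its neighbors, some of which may be Byzantine and send arbitrary messages. When the parameter is high-dimensional and sparse, one would like both the estimation error and the size of the messages to be governed by the sparsity.

[Li, 2024] studied this problem by combining gradient tracking, a proximal step and robust aggregation. For an $L_F$-smooth, $\lambda_F$-strongly convex risk, the main theorem there gives linear convergence at rate $\rho=L_F/(L_F+\lambda_F)$. Its final error contains a term $Dp/\sqrt n$, where $D$ is the diameter of the parameter space. This term benefits from neither sparsity nor additional neighbors, and it exceeds $D$ unless $n\ge p^2$. The theorem for the median also needs neighborhoods with more than $p$ members, and every link carries full $p$-dimensional vectors. Reducing this communication is posed there as future work.

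We obtain the same rate $\rho$ with an error that depends on $p$ only logarithmically. In well-populated neighborhoods, the same is true of the traffic on every link.

**Compression and Byzantine attacks.** Short messages are costly when all of them go to a server. Even without faults, accurate sparse estimation needs total communication proportional to $p$ [Braverman et al., 2016]. For discrete distributions, compression is also known to magnify the influence of corrupted users [Acharya et al., 2021]. A peer-to-peer network has many more links over which to spread the traffic. However, the peers that would aggregate or relay it may be Byzantine, and the graph may have no short cycles or be poorly connected.

**Main results.** The table suppresses logarithmic factors and regularity constants, and uses trimmed means. The last column counts scalars per link and iteration.

| Result | Setting | Final error | Link load |
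|---|---|---|---|
| [Li, 2024] | graph | contains $Dp/\sqrt n$ | $p$ |
| [Wang et al., 2026] | trusted server | $\alpha\sqrt{s/n}+\sqrt{s/(nm)}$ | $p$ |
| Theorem 2 | any graph, $\alpha<1/2$ | $\alpha\sqrt{s/n}+\sqrt{s/(nd)}$ | $s+\frac{p}{d+\alpha^2d^2}$ |
| Theorem 4 | $m\le d^{O(1)}$, $d\gtrsim s$, small $\alpha$ | $\alpha/\sqrt n+\sqrt{s/(nd)}$ | $s+p\min\{1,\frac{s}{\alpha^2d}\}+\frac{p}{d^{1-\nu}}$ |

(i) In the *split-and-gather Byzantine-robust network* (SGBRN) algorithm, each node estimates one block of the gradient for all of its neighbors. It needs no knowledge of the topology. When $d\asymp m$, it matches the rates of coordinate-wise aggregation at a trusted server, and the part of its error caused by limited bandwidth is optimal up to logarithms.

(ii) Every graph with $m\le d^{O(1)}$ allows whole vectors to be spread over about $d^{1-\nu}$ paths of bounded length, few of which meet a Byzantine node (Theorem 3). This includes graphs without short cycles.

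(iii) The *random-bridge Byzantine-robust network* (RBBRN) algorithm uses these paths to remove the factor $\sqrt s$ from the Byzantine term. Its optimal version takes time exponential in $s$. A polynomial-time version has Byzantine term $\sqrt{\alpha/n}$, which is also free of $s$.

**Contributions.**

- We strengthen both convergence theorems of [Li, 2024] in error, neighborhood size and communication. The bounds are non-asymptotic and hold for all iterations at once.
- We attain the optimal Byzantine error with messages of length sublinear in $p$ on every link. To our knowledge, this was not known even for the complete graph.
- The extra requirements are an upper bound on $s$, a shared random seed, and $n\gtrsim s^2$ for SGBRN or $n\gtrsim s$ for RBBRN, up to logarithms. RBBRN also needs the graph to be known.

**Organization.** Section 2 discusses earlier work. Sections 3 and 4 treat the two algorithms, and Section 5 concludes. The appendices contain the proofs.

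**Notation.** For $x\in\mathbb R^p$, $|x|_{(r)}$ is its $r$-th largest absolute entry, with $|x|_{(r)}=0$ for $r>p$. Its restriction to a set $\mathcal I$ is $[x]_{\mathcal I}$. We write $S_\lambda$ for soft-thresholding and $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$. The positive constants $C,C_0,c$ depend only on the margin $\delta$ in Theorems 1 and 2, and $C,c$ may change between occurrences. The notation $\widetilde O$ hides logarithmic factors.

## 2 Related work

### 2.1 Byzantine-robust centralized learning

[Yin et al., 2018] derived the statistical rates of the coordinate-wise median and trimmed mean. Sparse versions appear in [Tu et al., 2023, Wang et al., 2026, Wu et al., 2026]. For example, the median bound of [Wang et al., 2026] is $\sqrt{s\log p/(nm)}+\alpha\sqrt{s/n}+\sqrt s/n$. These methods upload full gradients, and their Byzantine terms grow with $s$. The compressed methods of [Rammal et al., 2024, Gupta et al., 2026] have optimization guarantees and do not address sparse statistical rates.

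When full vectors are available in one place, the factor $\sqrt s$ can be removed by estimators that examine all directions [Chen et al., 2018, Lugosi & Mendelson, 2021]. With enough vectors, it can also be removed by semidefinite relaxation and filtering [Balakrishnan et al., 2017, Zhu et al., 2022]. We use these ideas as aggregation rules and claim no novelty for them.

### 2.2 Byzantine-robust decentralized learning

Sparse estimation over fault-free networks is treated in [Maros et al., 2025, Yang et al., 2026]. The robust methods of [Fang et al., 2022, He et al., 2022, Gaucher et al., 2024] exchange full vectors and do not use sparsity.

Assigning blocks of coordinates to peers is the principle of all-reduce [Patarasuk & Yuan, 2009]. The closest algorithm to SGBRN is the Byzantine-tolerant all-reduce of [Gorbunov et al., 2022], which uses all-to-all communication and recomputation of other peers' gradients. Voting over several paths goes back to [Dolev, 1982, Dwork et al., 1988], where the network is highly connected or specially designed.

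Three further ideas are borrowed. Our gradient correction adapts the surrogate loss of [Jordan et al., 2019]. Thresholding at an enlarged sparsity level follows [Jain et al., 2014]. Theorem 3 is inspired by the entropy method for random walks [Kaimanovich & Vershik, 1983].

## 3 Sparse Byzantine-robust M-estimation

### 3.1 Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $m\ge2$ nodes. The neighborhood $\mathcal N_j$ includes $j$ and has size $m_j$. Put $d=\min_jm_j$. The Byzantine set $\mathcal B$ satisfies
$$|\mathcal N_j\cap\mathcal B|\le\alpha m_j\qquad\text{for every normal node } j\notin\mathcal B.\tag{1}$$

The normal nodes hold i.i.d. samples $Z_{1j},\dots,Z_{nj}$ and local losses $L_j(\theta)=n^{-1}\sum_if(\theta;Z_{ij})$. The target $\theta^*$ minimizes $F(\theta)=\mathbb Ef(\theta;Z)$. It has at most $s$ nonzero entries and lies in $\Theta=\{\theta:\|\theta\|_2\le D\}$.

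The set $\mathcal B$ is fixed independently of the data and of the shared seed. Its members then see the seed and all data. They may collude and send different messages to different neighbors. Missing or malformed messages are read as zero. The *link load* is the largest number of scalars that a normal node sends over one edge in one iteration.

We use two rules $\mathcal A$ for aggregating $N$ real numbers.

(1) **Median.** Take the middle value, averaging the two middle values when $N$ is even.

(2) **Trimmed mean.** Delete the $\lfloor\beta N\rfloor$ largest and the $\lfloor\beta N\rfloor$ smallest values, and average the rest.

### 3.2 SGBRN method

With $L_F,\lambda_F$ as in Assumption 1 below, set
$$\kappa=\frac{L_F}{\lambda_F},\qquad \gamma=\frac{L_F+\lambda_F}2,\qquad k=\lceil(\kappa+3)s\rceil,\qquad k'=2k+\lceil800\kappa^2k\rceil .$$
Given an estimate $G_j^t$ of $\nabla F(\theta_j^t)$, node $j$ computes
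$$u=\theta_j^t-G_j^t/\gamma,\qquad \theta_j^{t+1}=\Pi_\Theta\big(S_{|u|_{(k+1)}}(u)\big).\tag{2}$$
This is the $L_1$-penalized proximal step of [Li, 2024], with the penalty chosen so that the output is $k$-sparse.

To construct $G_j^t$, partition the coordinates into $K_1K_2$ cells $\mathcal I_{ab}$ of size at most $\lceil p/(K_1K_2)\rceil$. The blocks are $\mathcal I_a=\bigcup_{b\le K_2}\mathcal I_{ab}$. The seed gives each node $h$ a color $a(h)\in\{1,\dots,K_1\}$, and each pair $(h,i)$ with $i\in\mathcal N_h$ a label $b(h,i)\in\{1,\dots,K_2\}$. All colors and labels are independent and uniform.

> **Algorithm 1: Split-and-Gather Byzantine-Robust Network (SGBRN)**
>
> **Input:** $K_1,K_2$, a rule $\mathcal A$, and $\theta_j^0=0$.
>
> For $t=0,\dots,T-1$:
>
> **Step 1: Splitting.** Each node $i$ sends to each $h\in\mathcal N_i$ its iterate $\theta_i^t$ and the entries of $\nabla L_i(\theta_i^t)$ in the cell $\mathcal I_{a(h),b(h,i)}$.
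>
> **Step 2: Aggregation.** For each $b$ and each $l\in\mathcal I_{a(h),b}$, node $h$ computes
> $$[c_h^t]_l=\mathcal A\big\{[\nabla L_i(\theta_i^t)-\nabla L_h(\theta_i^t)]_l:\ i\in\mathcal N_h,\ b(h,i)=b\big\}.$$
> It replies to each $j\in\mathcal N_h$ with the $k'$ entries of $[\nabla L_h(\theta_j^t)+c_h^t]_{\mathcal I_{a(h)}}$ that are largest in absolute value. Omitted entries count as zero.
>
> **Step 3: Optimization.** For each $a$ and each $l\in\mathcal I_a$, node $j$ sets $[G_j^t]_l$ to the median of coordinate $l$ of the replies from its neighbors of color $a$. It then applies (2).
>
> **Output:** $\theta_j^T$ for $j\notin\mathcal B$.

The vector $-c_h^t$ estimates the sampling noise in the gradient of node $h$. Each difference is taken at a single point, so the nodes need not agree on an iterate. The correction is recomputed in every iteration, so aggregation errors do not accumulate in it.

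Messages have finite precision. Fix an accuracy $\varepsilon\in(0,D]$ and a failure probability $\eta\in(0,1/2]$. Transmitted gradient entries and replies are clipped at level $M_0=3L_FD+5v\sqrt{mp/\eta}$, with $v$ as in Assumption 3 or 4. They are then rounded to multiples of $\lambda_F\varepsilon/\sqrt k$. The output of (2) is rounded toward zero to multiples of $\varepsilon/((\kappa+1)\sqrt k)$.

### 3.3 Complexity analysis

A link carries one iterate, one cell and one reply in each direction. The link load is therefore
$$O\big(\kappa^3s+p/(K_1K_2)\big).\tag{3}$$
Each scalar, with its index, takes $O(\log(mp\kappa(D+v/\lambda_F)/(\varepsilon\eta)))$ bits. In each iteration a node evaluates one full gradient and one block of a gradient per neighbor; the remaining work is sorting. By the theorems below, $\lceil(\kappa+1)\log(D/\varepsilon)\rceil$ iterations suffice. For bounded $\kappa$, the total number of bits per link is thus (3) up to logarithms.

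### 3.4 Convergence analysis

**Assumption 1** (Population risk). *The loss $f(\cdot;Z)$ is continuously differentiable and $\nabla F=\mathbb E\nabla f$. The risk $F$ is $L_F$-smooth and $\lambda_F$-strongly convex, and $\nabla F(\theta^*)=0$.*

**Assumption 2** (Gradient increments). *For some $L\ge L_F$, all unit vectors $u$ and all $\theta,\theta'\in\Theta$,*
$$\|\langle u,\nabla f(\theta;Z)-\nabla f(\theta';Z)\rangle\|_{\psi_1}\le L\|\theta-\theta'\|_2 .$$

**Assumption 3** (Variance and skewness). *Each coordinate $X$ of $\nabla f(\theta^*;Z)$ satisfies $\mathbb EX^2\le v^2$ and $\mathbb E|X|^3\le S(\mathbb EX^2)^{3/2}$.*

**Assumption 4** (Sub-exponential gradient). *Each coordinate $X$ of $\nabla f(\theta^*;Z)$ satisfies $\|X\|_{\psi_1}\le v$.*

Up to absolute constants, these follow from the corresponding assumptions of [Li, 2024]. That paper requires every $f(\cdot;Z)$ to be smooth with a common constant, and imposes the moment bounds throughout $\Theta$. Assumption 2 also covers least squares with sub-Gaussian covariates, with $L$ independent of $p$. Define
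$$\rho=\frac{L_F}{L_F+\lambda_F},\qquad \Lambda=\log\frac{mp}\eta+\log\log\frac{8D}\varepsilon .$$

**Theorem 1** (Convergence with **Median** aggregation). *Let Assumptions 1–3 hold, and let $\alpha+0.4748\,S/\sqrt n\le1/2-\delta$ for some $\delta>0$. Suppose that*
$$K_1,K_2\le c\,d/\Lambda,\qquad n\ge C(L/\lambda_F)^2k^2\Lambda.\tag{4}$$
*Then, with probability at least $1-\eta$, for every attack, every $j\notin\mathcal B$ and every $T\ge0$,*
$$\|\theta_j^T-\theta^*\|_2\le\rho^T\|\theta_j^0-\theta^*\|_2+C\Big(\frac{\Delta}{\lambda_F}+\varepsilon\Big),\tag{5}$$
*where*
$$\Delta=v\sqrt{\frac kn}\Big(\alpha+\frac S{\sqrt n}+\sqrt{\frac{K_2\Lambda}d}\Big).$$

**Theorem 2** (Convergence with **Trimmed mean** aggregation). *Let Assumptions 1, 2 and 4 and condition (4) hold. Suppose that $(1+\delta)\alpha+C_0K_2\Lambda/d\le\beta\le1/2-\delta$ for some $\delta>0$. Then the conclusion of Theorem 1 holds with*
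$$\Delta=v\sqrt{\frac kn}\Big(\beta\sqrt{\log(e/\beta)}+\sqrt{\frac{K_2\Lambda}d}\Big).$$

**Remark** (Choice of $K_1$ and $K_2$). The proofs are in Appendix B.1. The error bound does not involve $K_1$. Take $K_1=\lfloor cd/\Lambda\rfloor$ and $K_2=\max\{1,\lfloor c\alpha^2d/\Lambda\rfloor\}$. The bound then has the same order as without compression, while the link load is
$$O\Big(\kappa^3s+\min\Big\{\frac{p\Lambda}d,\ \frac{p\Lambda^2}{\alpha^2d^2}\Big\}\Big).$$
For bounded $\kappa$, this is $\widetilde O(s)$ as soon as $d\ge p/s$ or $\alpha d\ge\sqrt{p/s}$. This covers the regime $d\gtrsim p$ of [Li, 2024, Theorem 1]. The theorems themselves need only $d\gtrsim\Lambda$, and with $K_1=K_2=1$ no seed is used.

**Remark** (Optimality of the bandwidth term). Let $Z\sim N(\theta^*,v^2I_p)$ with $p\ge2s$, and suppose there are no faults. By [Braverman et al., 2016, Theorem 4.5], an estimator computed from an interactive transcript of $B_{\rm tot}$ bits has worst-case mean squared error at least $c(v^2s/n)\min\{1,p/B_{\rm tot}\}$.

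Suppose each link carries $B$ bits in all, enough to hold one sparse estimate. Appending the estimate of one node gives $B_{\rm tot}=O(|\mathcal E|B)$. For $d\asymp m$, the lower bound is therefore of order $(v^2s/n)\min\{1,p/(d^2B)\}$. Up to logarithms, this is the term that $K_2\asymp p/(K_1B)$ contributes to $\Delta^2$. On a star the corresponding factor is $p/(mB)$, so no server-based method has this dependence on $B$.

## 4 Random-bridge routing

### 4.1 Problem formulation

The term $\alpha\sqrt{s/n}$ arises because an attacker can bias each coordinate separately. The known remedies inspect whole gradient vectors in one place. We therefore want to deliver a whole vector without sending much of it through any single link.

Let $P(x,y)=1/m_x$ for $y\in\mathcal N_x$ be the random walk on $\mathcal G$. It is reversible, with stationary law $\pi(x)\propto m_x$. Applying (1) at the first step that enters $\mathcal B$ gives
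$$\Pr(\text{a walk of at most $\ell$ steps from a normal node meets }\mathcal B)\le\ell\alpha.\tag{6}$$
A *bridge* is the walk conditioned on its two endpoints.

**Definition 1** (Routability). *A path $(x_0,\dots,x_t)$ is $w$-light if*
$$\Pr(X_{r-1}=x_{r-1},\,X_r=x_r\mid X_0=x_0,\,X_t=x_t)\le1/w\qquad\text{for }r=1,\dots,t.$$
*The graph is $(\ell,w)$-routable if, for the walk started at any given node, there are deterministic times $0\le a<b\le\ell$ such that $(X_a,\dots,X_b)$ is $w$-light with probability at least $7/8$.*

**Theorem 3** (Routing without expansion).

*(i) Every graph is $(2,d^2/(8m))$-routable.*

*(ii) For every $A\ge1$ and $\nu\in(0,1)$ there is an integer $\ell=\ell(A,\nu)$ such that every graph with $m\le d^A$ is $(\ell,e^{-8\ell}d^{1-\nu})$-routable.*

The proof is in Appendix B.2. A bottleneck in a bridge forces the walk to gain entropy of order $\log d$, and only $O(\log m)$ entropy is available.

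### 4.2 RBBRN method

Let $\mathcal G$ be $(\ell,w)$-routable. Call $x$ a *$t$-partner* of $y$ if the $t$-step bridge from $y$ to $x$ is $w$-light with probability at least $1/2$. Call $y$ a *hub* if, for some $1\le t_y\le\ell$, the $t_y$-step walk from $y$ ends at a $t_y$-partner with probability at least $1/2$.

In Definition 1, Markov's inequality shows that $X_b$ fails to be a $(b-a)$-partner of $X_a$ with probability at most $1/4$. A second application shows that $X_a$ is a hub with probability at least $1/2$. Write $a_j$ for this time $a$ when the walk starts at $j$.

Fix a sample size $N$ and let $J=\lceil C\Lambda\rceil$. The seed determines the following schedule, with all draws independent.

- Each hub $y$ draws $N$ nodes from $P^{t_y}(y,\cdot)$, conditioned on being $t_y$-partners. The distinct nodes drawn are its *sources*.
- For each source and each of $2p$ message positions, the hub draws $J$ bridges to that source, conditioned on being $w$-light.
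- Each node $j$ draws $J$ *query paths*. These are $a_j$-step walks from $j$, conditioned on ending at a hub.

Given the endpoints, lightness is a condition on individual steps. The schedule can therefore be computed in polynomial time by dynamic programming. Normal nodes relay scheduled messages only.

A hub aggregates vectors $z_1,\dots,z_{N'}$ by one of two known types of rule.

(1) **Directional median or trimmed mean.** Let $\mathcal U$ consist of a $1/2$-net of the unit sphere on each support of size $\min\{2k,p\}$, with $|\mathcal U|\le(5p)^{2k}$. Output a minimizer over $g$ of
$$\max_{u\in\mathcal U}\big|\langle u,g\rangle-\mathcal A\{\langle u,z_i\rangle\}\big|.$$

(2) **Filter.** Let $\mathcal M=\{M\succeq0:\operatorname{tr}M\le1,\ \sum_{l,l'}|M_{ll'}|\le2k\}$ and $\|x\|_M^2=x^\top Mx$. Start from weights $q_i=1/N'$, and repeat the following while $\sum_iq_i\ge1-2\beta$.

- Compute the weighted mean $\mu$. By semidefinite programming, find $M\in\mathcal M$ for which $V=\sum_iq_i\tau_i$, with $\tau_i=\|z_i-\mu\|_M^2$, is at least half of its maximum over $\mathcal M$. Record $(\mu,V)$.
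- Stop if $V=0$. Otherwise multiply each $q_i$ by $1-\tau_i/\max_{l:q_l>0}\tau_l$.

Output the recorded $\mu$ with the smallest $V$. Each update zeroes a weight, so the filter runs in polynomial time.

> **Algorithm 2: Random-Bridge Byzantine-Robust Network (RBBRN)**
>
> **Input:** the schedule, a vector aggregation rule, and $\theta_j^0=0$. Rounding is as in Section 3.2.
>
> For $t=0,\dots,T-1$:
>
> **Step 1: Routing.** Each source $x$ of a hub $y$ sends each of the $2p$ entries of $(\theta_x^t,\nabla L_x(\theta_x^t))$ along the $J$ bridges drawn for that entry. The hub takes the median of the copies.
>
> **Step 2: Aggregation.** Hub $y$ aggregates the vectors $\nabla L_x(\theta_x^t)-\nabla L_y(\theta_x^t)$ over its sources into $c_y^t$. Each node $j$ sends $\theta_j^t$ along its query paths. The hub $y$ at the end of a path returns the $k'$ entries of $\nabla L_y(\theta_j^t)+c_y^t$ that are largest in absolute value.
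>
> **Step 3: Optimization.** Node $j$ takes the coordinate-wise median $G_j^t$ of its $J$ replies and applies (2).
>
> **Output:** $\theta_j^T$ for $j\notin\mathcal B$.

We say that Assumption 3 or 4 holds *in all directions* if it holds for $X=\langle u,\nabla f(\theta^*;Z)\rangle$ and every unit vector $u$.

**Theorem 4** (Convergence with a sparsity-free Byzantine term). *Let $\mathcal G$ be $(\ell,w)$-routable and let Assumptions 1 and 2 hold. Suppose that*
$$\alpha\le\frac1{1024\,\ell},\qquad Ck\Lambda\le N\le\frac d8,\qquad n\ge C(L/\lambda_F)^2k\Lambda,$$
*and set $\beta=64\ell\alpha+C_0\Lambda/N$. With probability at least $1-\eta$, Algorithm 2 has link load at most*
$$C\ell\Lambda\Big(\kappa^3s+\frac{pN}d+\frac{p\Lambda}w\Big),\tag{7}$$
*and (5) holds for every attack, every $j\notin\mathcal B$ and every $T$, with*
$$\Delta=\frac v{\sqrt n}\Big(\Gamma+\sqrt{\frac{k\Lambda}N}\Big).$$
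*The constants are absolute, and $\Gamma$ depends on the rule as follows.*

*(a) For the directional median, $\Gamma=\beta+S/\sqrt n$, if Assumption 3 holds in all directions and $n\ge16S^2$.*

*(b) For the directional trimmed mean, $\Gamma=\beta\sqrt{\log(e/\beta)}$, if Assumption 4 holds in all directions.*

*(c) For the filter, $\Gamma=\sqrt\beta$, if Assumption 4 holds in all directions and $N\ge k^2\Lambda^5$.*

**Remark.** The proof is in Appendix B.3. Fix $A$, $\nu$ and $\kappa$, and let $m\le d^A$. Theorem 3(ii) and the choice $N\asymp\min\{d,k\Lambda/\alpha^2\}$ give the last row of the table in Section 1. If $d\gtrsim k\Lambda/\alpha^2$ and $n\ge S^2/\alpha^2$, case (a) gives
$$\text{error } O\Big(\frac{v\alpha}{\lambda_F\sqrt n}\Big)\qquad\text{with link load}\qquad \widetilde O\Big(s+\frac{sp}{\alpha^2d}+\frac p{d^{1-\nu}}\Big).$$
The load is $\widetilde O(s)$ once $d\ge\max\{p/\alpha^2,p^{1/(1-\nu)}\}$. When $d\asymp m$, Theorem 3(i) allows $\ell=2$ and $\nu=0$.

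This error cannot be improved on any such graph. The argument is the standard two-point bound [Chen et al., 2018, Yin et al., 2018], adapted to condition (1) in Appendix B.4.

**Proposition 1.** *Let $Z\sim N(\theta^*,v^2I_p)$ and $f(\theta;Z)=\|\theta-Z\|_2^2/2$. Suppose that $D\ge v/\sqrt n$ and $\alpha d\ge2\log m$. For every protocol and every node $j$, there are a $1$-sparse $\theta^*\in\Theta$, a set $\mathcal B\not\ni j$ satisfying (1), and an attack under which the error at $j$ is at least $v\alpha/(2000\sqrt n)$ with probability at least $1/3$.*

## 5 Conclusion

Decentralized sparse M-estimation can keep the linear rate of [Li, 2024] with an error governed by the sparsity and with far shorter messages. Coordinate-wise rules achieve this on arbitrary graphs, for Byzantine fractions bounded away from one half. Random-bridge routing gives the optimal Byzantine error on every graph of sufficiently large polynomial degree.

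Several questions remain. Our sampling term involves $nd$ observations, which is fewer than the full sample when $d\ll m$. The constant $\ell(A,\nu)$ comes from Ramsey's theorem and is very large, so Theorem 4 tolerates only a small Byzantine fraction. We also do not know whether the term $sp/(\alpha^2d)$ in its link load is necessary.

## A Technical lemmas

Let $\|x\|_*=\max_{|\mathcal I|\le2k}\|[x]_{\mathcal I}\|_2$. This norm satisfies
$$\|x\|_\infty\le\|x\|_*\le\sqrt{2k}\,\|x\|_\infty,\qquad |x|_{(2k+1)}\le\frac{\|x\|_*}{\sqrt{2k}},\qquad \|x\|_*\le2\max_{u\in\mathcal U}|\langle u,x\rangle|.$$
Let $\Theta_k$ be the set of $k$-sparse points of $\Theta$. It contains every iterate of a normal node. Put
$$R_t=\max_{j\notin\mathcal B}\|\theta_j^t-\theta^*\|_2,\qquad \xi_i=\nabla L_i(\theta^*),\qquad e_i(\theta)=\nabla L_i(\theta)-\xi_i-\nabla F(\theta).$$

We use two forms of Bernstein's inequality, each valid with probability at least $1-2e^{-x}$.

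- A sum of $r$ independent centered variables with $\psi_1$-norm at most $v$ has absolute value at most $Cv(\sqrt{rx}+x)$.
- A sum of independent variables with values in $[0,b]$ is at most twice its mean plus $Cbx$.

**Lemma 1.** *For every $u\in\mathbb R^p$,*
$$\|S_{|u|_{(k+1)}}(u)-\theta^*\|_2^2\le\Big(1+\frac1{\kappa+1}\Big)\|u-\theta^*\|_*^2 .$$

*Proof.* The case $k\ge p$ is trivial. Otherwise let $\lambda=|u|_{(k+1)}$, $z=u-\theta^*$ and $\mathcal S=\operatorname{supp}\theta^*$. Let $\mathcal J$ be the set of those indices, among the $k+1$ largest entries of $|u|$, that lie outside $\mathcal S$. Then $|\mathcal J|\ge k-s$, and $|z_l|\ge\lambda$ on $\mathcal J$. The thresholded vector vanishes outside $\mathcal S\cup\mathcal J$. Hence the left side is at most
$$(\|[z]_{\mathcal S}\|_2+\sqrt s\lambda)^2+\sum_{l\in\mathcal J}(|z_l|-\lambda)^2\le(1+t)\|[z]_{\mathcal S}\|_2^2+(1+1/t)s\lambda^2+\|[z]_{\mathcal J}\|_2^2-(k-s)\lambda^2$$
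for any $t>0$. With $t=s/(k-2s)\le1/(\kappa+1)$, the terms in $\lambda^2$ cancel. Finally, $|\mathcal S\cup\mathcal J|\le s+k+1\le2k$. □

**Lemma 2.** *Let Assumption 1 hold. Suppose that, for all $t$ and all $j\notin\mathcal B$,*
$$\|G_j^t-\nabla F(\theta_j^t)\|_*\le\lambda_FR_t/5+E.\tag{8}$$
*Then $R_T\le\rho^TR_0+5E/(2\lambda_F)+\varepsilon$ for all $T$.*

*Proof.* Co-coercivity [Bubeck, 2015, Lemma 3.11] gives
$$\|\theta-\nabla F(\theta)/\gamma-\theta^*\|_2\le\Big(1-\frac2{\kappa+1}\Big)\|\theta-\theta^*\|_2.$$
By Lemma 1, thresholding costs a factor of at most $1+\frac1{2(\kappa+1)}\le\frac54$. Projection onto $\Theta$ does not increase the error, and rounding adds at most $\varepsilon/(\kappa+1)$. Since $\gamma=\lambda_F(\kappa+1)/2$,
$$R_{t+1}\le\Big(1-\frac3{2(\kappa+1)}\Big)R_t+\frac{5(\lambda_FR_t/5+E)}{2\lambda_F(\kappa+1)}+\frac\varepsilon{\kappa+1}=\rho R_t+(1-\rho)\Big(\frac{5E}{2\lambda_F}+\varepsilon\Big).$$
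Iterating proves the claim. □

**Lemma 3.** *Let Assumption 1 hold, and let $\theta\in\Theta$ satisfy $\|\theta-\theta^*\|_2\le R$. Let $g=[\nabla F(\theta)]_{\mathcal I}+r$, with $r$ supported on $\mathcal I$. Obtain $\widetilde g$ by keeping the $k'$ largest entries of $g$ in absolute value, then clipping and rounding. For every $l\in\mathcal I$,*
$$|\widetilde g_l-[\nabla F(\theta)]_l|\le|r_l|+\frac{\|r\|_*+\lambda_FR/20+2\lambda_F\varepsilon}{\sqrt{2k}}.$$

*Proof.* We have $\|\nabla F(\theta)\|_2\le L_FR$. A deleted entry therefore has absolute value at most
$$|g|_{(k'+1)}\le|\nabla F(\theta)|_{(k'-2k+1)}+|r|_{(2k+1)}\le\frac{L_FR}{\sqrt{800\kappa^2k}}+\frac{\|r\|_*}{\sqrt{2k}}=\frac{\lambda_FR/20+\|r\|_*}{\sqrt{2k}}.$$
Clipping does not increase the error, because $\|\nabla F(\theta)\|_\infty\le2L_FD\le M_0$. Rounding adds at most $\lambda_F\varepsilon/\sqrt k$. □

**Lemma 4.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4, and let $n\ge C(L/\lambda_F)^2k\Lambda$. With probability at least $1-\eta/4$, for all $i\notin\mathcal B$ and $\theta\in\Theta_k$,*
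$$\|e_i(\theta)\|_*\le\omega(\|\theta-\theta^*\|_2+\varepsilon),\qquad \|\nabla L_i(\theta)\|_\infty\le M_0,$$
*where $\omega=C'L\sqrt{k\Lambda/n}$ and $C'$ is absolute.*

*Proof.* Fix $i$, $u\in\mathcal U$ and $r>0$. Let $\mathcal T=\{\theta\in\Theta_k:\|\theta-\theta^*\|_2\le r\}$ and $Y(\theta)=\langle u,e_i(\theta)\rangle$. Take $\mathcal T_0=\{\theta^*\}$. For $q\ge1$, take an $r2^{-q}$-net $\mathcal T_q\subset\mathcal T$ with at most $(3p2^q)^k$ points, by covering each support separately.

The increment $Y(\theta)-Y(\theta')$ is an average of $n$ independent centered variables with $\psi_1$-norm at most $CL\|\theta-\theta'\|_2$. Put $x_q=Ck(\Lambda+q)$. By Bernstein's inequality and a union bound, all pairs in $\mathcal T_q\times\mathcal T_{q-1}$ at distance at most $3r2^{-q}$ satisfy
$$|Y(\theta)-Y(\theta')|\le CLr2^{-q}\big(\sqrt{x_q/n}+x_q/n\big).$$
With probability at least $1-\eta/8$, this holds simultaneously for all $q$, $i$, $u$ and all radii $r=2^{1-h}D$ with $0\le h\le\lceil\log_2(2D/\varepsilon)\rceil$.

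Sum over $q$, using continuity, $Y(\theta^*)=0$ and $n\ge k\Lambda$. This gives $\sup_{\mathcal T}|Y|\le CLr\sqrt{k\Lambda/n}$. For a given $\theta$, the smallest listed radius with $r\ge\|\theta-\theta^*\|_2$ is at most $2\|\theta-\theta^*\|_2+\varepsilon$. The first claim follows.

Every coordinate of $\xi_i$ has variance at most $2v^2$. By Chebyshev's inequality, $\max_i\|\xi_i\|_\infty\le5v\sqrt{mp/\eta}$ with probability at least $1-\eta/8$. Also $\|e_i(\theta)+\nabla F(\theta)\|_\infty\le3\omega D+2L_FD\le3L_FD$. This proves the second claim. □

The next lemma is a perturbed form of standard bounds for the two scalar rules; compare [Yin et al., 2018].

**Lemma 5.** *Consider $N$ inputs. Those in a fixed set $\mathcal H$ with $|\mathcal H|\ge(1-\alpha')N$ equal $x_i+\epsilon_i$, and the others are arbitrary. The $x_i$ are independent, and each is an average of $n$ independent copies of a centered variable $X$. Let $x\ge1$. Each statement below holds with probability at least $1-4e^{-x}$, simultaneously for all $\epsilon_i$ and all values of the other inputs.*

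*(a) If $X$ is as in Assumption 3 and $y:=\alpha'+0.4748S/\sqrt n+\sqrt{x/N}\le(1-\delta)/2$, then*
$$|\mathrm{Median}|\le Cvy/\sqrt n+\max_i|\epsilon_i|.$$

*(b) If $\|X\|_{\psi_1}\le v$, $\alpha'\le\beta\le1/2-\delta$, $\log(e/\beta)\le n$ and $x\le nN$, then*
$$|\mathrm{Trimmed\ mean}|\le\frac{Cv}{\sqrt n}\Big(\beta\sqrt{\log(e/\beta)}+\sqrt{\frac xN}\Big)+\max_i|\epsilon_i|.$$

*Proof.* By symmetry it suffices to bound each rule from above.

(a) Let $\sigma^2=\mathbb EX^2$; the case $\sigma=0$ is immediate. Put $t=\sigma n^{-1/2}\Phi^{-1}(1/2+y)\le Cvy/\sqrt n$, where $\Phi$ is the standard normal distribution function. By the Berry–Esseen inequality [Shevtsova, 2011], the distribution function of $\sqrt n\,x_i/\sigma$ is within $0.4748S/\sqrt n$ of $\Phi$. Hence
$$\Pr(x_i>t)\le1/2-\alpha'-\sqrt{x/N}.$$
If the median exceeds $t+\max_i|\epsilon_i|$, then a fraction at least $1/2-\alpha'$ of the $x_i$ exceed $t$. Since $|\mathcal H|\ge N/2$, Hoeffding's inequality bounds the probability of this by $e^{-x}$.

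(b) Let $\tau=\lfloor\beta N\rfloor$ and $\varphi=\log(e/\beta)$. At most $\tau$ inputs lie outside $\mathcal H$. So the $(\tau+l)$-th largest input is at most the $l$-th largest input in $\mathcal H$. The trimmed mean is therefore at most
$$\max_i|\epsilon_i|+\frac1{N-2\tau}\max_{\mathcal D}\Big(\sum_{i\in\mathcal H}x_i-\sum_{i\in\mathcal D}x_i\Big),$$
where $\mathcal D\subset\mathcal H$ ranges over sets of size $|\mathcal H|-N+2\tau\le2\beta N$. There are at most $e^{2\beta N\varphi}$ such sets. With probability at least $1-4e^{-x}$, Bernstein's inequality bounds the absolute values of all these sums by
$$Cv\Big(\sqrt{\frac{Nx}n}+\sqrt{\frac{\beta N(x+\beta N\varphi)}n}+\frac{x+\beta N\varphi}n\Big)\le\frac{CvN}{\sqrt n}\Big(\sqrt{\frac xN}+\beta\sqrt\varphi\Big).$$
Divide by $N-2\tau\ge2\delta N$. □

**Lemma 6.** *Assign the members of each normal node's neighborhood independently and uniformly to $K\le cd/\Lambda$ classes, and put $\zeta=\sqrt{K\Lambda/d}$. With probability at least $1-\eta/8$, every class has at least $d/(2K)$ members and a Byzantine fraction at most $\min\{\alpha+C\zeta,\ (1+\delta)\alpha+C_0\zeta^2\}$.*

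*Proof.* Let $\bar N=m_j/K\ge\Lambda/\zeta^2$. The size of a class is binomial with mean $\bar N$. Its Byzantine count is binomial with mean at most $\alpha\bar N$. Apply the Chernoff bounds and a union bound over at most $m^2$ classes. Every size is then at least $(1-C\zeta)\bar N$, and every Byzantine count is at most $(\alpha+C\sqrt\alpha\,\zeta+C\zeta^2)\bar N$. Divide, using that $\zeta$ is small and that $C\sqrt\alpha\,\zeta\le\delta\alpha/4+C^2\zeta^2/\delta$. □

The last lemma is the usual analysis of filtering; compare [Zhu et al., 2022].

**Lemma 7.** *Let $\beta\le1/8$, and let $\mathcal H$ contain at least $(1-\beta)N'$ of the inputs. Let $\bar z$ be their mean, and suppose that $|\mathcal H|^{-1}\sum_{\mathcal H}\|z_i-\bar z\|_M^2\le\sigma^2$ for all $M\in\mathcal M$. Then the output $\mu$ of the filter satisfies $\|\mu-\bar z\|_*\le C\sigma\sqrt\beta$.*

*Proof.* In each pass, split $V=V_{\mathcal H}+V_{\mathcal H^c}$ according to the index. Call the pass *safe* if $V>0$ and $V_{\mathcal H}\le V_{\mathcal H^c}$. While all passes are safe, $\mathcal H$ loses no more weight than $\mathcal H^c$, hence at most $\beta$, and the loop continues. So there is a first pass that is not safe, and it is recorded.

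In that pass, the weights of $\mathcal H$ and $\mathcal H^c$ are $g\ge3/4$ and $b\le1/8$. Let $\mu_{\mathcal H}$ be the weighted mean over $\mathcal H$. Since $g(\mu_{\mathcal H}-\mu)=-\sum_{\mathcal H^c}q_i(z_i-\mu)$, the Cauchy–Schwarz inequality gives
$$V_{\mathcal H}\le\sigma^2+g\|\mu_{\mathcal H}-\mu\|_M^2\le\sigma^2+(b/g)V_{\mathcal H^c}\le\sigma^2+V_{\mathcal H}/6 .$$
Thus $V\le2V_{\mathcal H}\le3\sigma^2$. The selected pass therefore also has $V\le3\sigma^2$.

Let $u$ be a $2k$-sparse unit vector, so that $uu^\top\in\mathcal M$. In direction $u$, the normalized weights of the selected pass have variance at most $8\sigma^2$, and the uniform law on $\mathcal H$ has variance at most $\sigma^2$. These two laws share a component of mass at least $1-3\beta$. By Cauchy–Schwarz, the mean of that component in direction $u$ is within $C\sigma\sqrt\beta$ of both means. □

## B Proof of theorems

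### B.1 Proof of Theorems 1 and 2

*Proof.* We condition on a seed for which Lemma 6 holds for both colors and labels. For small $c$, each color class then has a strict majority of normal nodes.

Apply Lemma 5 with $x=C\Lambda$ and $x_i=[\xi_i]_l$, for every normal $h$, every $l\in\mathcal I_{a(h)}$ and the label class reporting $l$ to $h$. Its conditions follow from Lemma 6 and (4). There are at most $mp$ applications. With probability at least $1-\eta$ overall, their conclusions and that of Lemma 4 all hold. The rest of the argument is deterministic.

**Error of one reply.** Let $h$ and $i$ be normal. By Lemma 4, the gradient of $i$ is not clipped. Its input to the aggregation at $h$ is therefore $[\xi_i-\xi_h+\epsilon_i]_l$, where
$$\epsilon_i=e_i(\theta_i^t)-e_h(\theta_i^t)+\text{rounding error}.\tag{9}$$
In particular, $\|\epsilon_i\|_\infty\le2\omega(R_t+\varepsilon)+\lambda_F\varepsilon/\sqrt k$. Both rules commute with translations, so Lemma 5 gives
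$$|[c_h^t+\xi_h]_l|\le C\Delta/\sqrt k+\max_i\|\epsilon_i\|_\infty.$$

For a normal neighbor $j$, the vector from which $h$ forms its reply is $[\nabla F(\theta_j^t)]_{\mathcal I_{a(h)}}+r$, with $r=[e_h(\theta_j^t)+\xi_h+c_h^t]_{\mathcal I_{a(h)}}$. Hence
$$\|r\|_\infty\le\bar r:=C\Delta/\sqrt k+3\omega(R_t+\varepsilon)+\lambda_F\varepsilon/\sqrt k .$$
By Lemma 3, every coordinate of the reply in $\mathcal I_{a(h)}$ has error at most $2\bar r+(\lambda_FR_t/20+2\lambda_F\varepsilon)/\sqrt{2k}$.

**Error of the gathered gradient.** Each color class has a normal majority, so its median obeys the same coordinate-wise bound. Therefore
$$\|G_j^t-\nabla F(\theta_j^t)\|_*\le\Big(6\sqrt{2k}\,\omega+\frac{\lambda_F}{20}\Big)(R_t+\varepsilon)+C(\Delta+\lambda_F\varepsilon).$$
By (4), $6\sqrt{2k}\,\omega\le\lambda_F/10$. So (8) holds with $E=C(\Delta+\lambda_F\varepsilon)$, and Lemma 2 gives (5). □

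### B.2 Proof of Theorem 3

*Proof.* (i) Take $a=0$ and $b=2$. Given the endpoints, each step of the path $(y,u,x)$ has probability
$$\frac{P(y,u)P(u,x)}{P^2(y,x)}\le\frac1{d^2P^2(y,x)}.$$
The endpoints $x$ with $P^2(y,x)<1/(8m)$ have total probability at most $1/8$.

(ii) Fix the starting node. For $a<b$, define
$$W(a,b)=\log\frac{P^{b-a}(X_a,X_b)}{\pi(X_b)},\qquad \overline W(a,b)=\mathbb EW(a,b).$$
The number $\overline W(a,b)$ is an average of Kullback–Leibler divergences, and $\pi\ge m^{-2}$. So $0\le\overline W(a,b)\le2A\log d$.

**Choice of the times.** Color each pair $a<b$ by $\lfloor16\overline W(a,b)/(\nu\log d)\rfloor$. This uses at most $q=\lfloor32A/\nu\rfloor+1$ colors. Every $q$-coloring of the edges of a complete graph on $3\,q!$ vertices has a monochromatic triangle [Greenwood & Gleason, 1955]. With $\ell=3\,q!$, we obtain $0\le a<a'<b\le\ell$ such that
$$\big[\overline W(a',b)-\overline W(a,b)\big]+\big[\overline W(a,a')-\overline W(a,b)\big]\le\frac{\nu\log d}8.\tag{10}$$

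**Probability of one step.** Define
$$U_r=\begin{cases}W(r,b)-W(r-1,b),&a<r\le a',\\ W(a,r-1)-W(a,r),&a'<r\le b.\end{cases}$$
Write $x_r$ for the realized states. For $r\le a'$, the Markov property gives
$$\Pr(X_r=x_r\mid X_{r-1}=x_{r-1},X_a=x_a,X_b=x_b)=P(x_{r-1},x_r)\,e^{U_r}.$$
For $r>a'$, the Markov property and reversibility give
$$\Pr(X_{r-1}=x_{r-1}\mid X_r=x_r,X_a=x_a,X_b=x_b)=\frac{P^{r-1-a}(x_a,x_{r-1})P(x_{r-1},x_r)}{P^{r-a}(x_a,x_r)}=P(x_r,x_{r-1})\,e^{U_r}.$$
In both cases, the probability of step $r$ under the bridge is at most $e^{U_r}/d$.

**All steps together.** The two displays express $e^{-U_r}$ as the ratio of a row of $P$ to the true conditional law of a state. So $\mathbb Ee^{-U_r}\le1$, and the negative part of $U_r$ has mean at most $1$. The sum $\sum_r\mathbb EU_r$ telescopes to the left side of (10). Consequently,
$$\mathbb E\sum_{r=a+1}^b\max\{U_r,0\}\le\frac{\nu\log d}8+\ell .$$
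By Markov's inequality, with probability at least $7/8$ every $U_r$ is at most $\nu\log d+8\ell$. On this event the segment is $e^{-8\ell}d^{1-\nu}$-light. □

### B.3 Proof of Theorem 4

*Proof.* We first study the schedule, which is independent of the data. Each of the $O(m^2p)$ events used for it fails with probability at most $e^{-C\Lambda}$, so all of them hold with probability at least $1-\eta/4$.

**Link load.** Fix a directed edge $(u,u')$. For a hub $y$ and a partner $x$, let $\phi_{yx}$ be the expected number of times the bridge, conditioned on lightness, traverses this edge. At a given step, either no light path uses the edge, or its bridge probability is at most $1/w$. Conditioning at most doubles probabilities, so $\phi_{yx}\le2\ell/w$.

Undoing both conditionings shows that the mean of $\phi_{yx}$ over the draw of $x$ is at most $4\sum_{r=1}^\ell P^{r-1}(y,u)P(u,u')$. By reversibility,
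$$\sum_yP^{r-1}(y,u)P(u,u')=\sum_y\frac{P^{r-1}(u,y)}{m_y}\le\frac1d.\tag{11}$$
The sum of $\phi_{yx}$ over all hubs and all their draws thus has mean at most $4\ell N/d$. By Bernstein's inequality it is at most $8\ell N/d+C\ell\Lambda/w$.

Given the sources, the bridges are independent. There are $2pJ$ of them per source, and each traverses the edge at most $\ell$ times. A second application of Bernstein's inequality bounds their traffic by $C\ell\Lambda(pN/d+p\Lambda/w+1)$.

By (11), query paths traverse the edge at most $2J\ell/d$ times in expectation, and hence at most $C\ell\Lambda$ times. Each traversal carries $O(k')$ scalars. Adding the two orientations of the edge proves (7).

**Reliable sources and queries.** Let $y$ be a normal hub. Call a partner $x$ *spoiled* if its conditioned bridge meets $\mathcal B$ with probability above $1/4$. Every Byzantine partner is spoiled.

By (6), a drawn partner and its conditioned bridge meet $\mathcal B$ with probability at most $4\ell\alpha$. By Markov's inequality, a draw is spoiled with probability at most $16\ell\alpha$. So at most $32\ell\alpha N+C\Lambda$ draws are spoiled.

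Each node is drawn with probability at most $2/d$, because $P^t(y,x)\le1/d$ for $t\ge1$. Given the earlier draws, a draw is therefore a repeat with probability at most $2N/d\le1/4$. Hence the hub has $N'\ge N/2$ sources. The spoiled ones form a fraction at most $\beta$, and $\beta\le1/8$.

Let $\mathcal H$ be the set of unspoiled sources. By Hoeffding's inequality, each entry sent by a source in $\mathcal H$ has a majority of bridges that avoid $\mathcal B$. It is therefore decoded exactly in every iteration.

A query path from a normal node meets $\mathcal B$ with probability at most $2\ell\alpha\le1/8$. So each normal node has at least $3J/4$ query paths that avoid $\mathcal B$.

**Error at a hub.** Fix such a schedule, and intersect with the event of Lemma 4 at the end. Given the schedule, the vectors $\xi_x$ for $x\in\mathcal H$ are independent. As in (9), the input from $x\in\mathcal H$ is $z_x=\xi_x-\xi_y+\epsilon_x$, where
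$$\|\epsilon_x\|_*\le\bar\epsilon:=2\omega(R_t+\varepsilon)+2\lambda_F\varepsilon.$$
We claim that, outside a further event of probability at most $\eta/4$, all normal hubs and all $t$ satisfy
$$\|c_y^t+\xi_y\|_*\le C(\Delta+\bar\epsilon).\tag{12}$$

In cases (a) and (b), compare the minimizer $c_y^t$ with the candidate $-\xi_y$. The triangle inequality and the net bound give
$$\|c_y^t+\xi_y\|_*\le4\max_{u\in\mathcal U}\big|\mathcal A\{\langle u,z_x+\xi_y\rangle\}\big|.$$
Apply Lemma 5 with $\alpha'=\beta$, $\delta=1/4$ and deviation parameter $Ck\Lambda$. A union bound over $\mathcal U$ and the hubs gives (12).

In case (c), let $\widehat\Sigma=|\mathcal H|^{-1}\sum_{\mathcal H}\xi_x\xi_x^\top$. Its expectation has operator norm at most $2v^2/n$. By Bernstein's inequality, each coordinate of $\sqrt n\,\xi_x$ has $L^r$-norm at most $Crv$. The Marcinkiewicz–Zygmund inequality then bounds the $L^r$-norm of each entry of $\widehat\Sigma-\mathbb E\widehat\Sigma$ by $Cv^2r^{5/2}/(n\sqrt N)$. Take $r=C\Lambda$, and apply Markov's inequality and a union bound. For all $M\in\mathcal M$,
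$$\langle M,\widehat\Sigma\rangle\le\frac{2v^2}n+2k\,\frac{Cv^2\Lambda^{5/2}}{n\sqrt N}\le\frac{Cv^2}n .$$

Splitting a vector into its $2k$ largest entries and the rest shows that $\|\cdot\|_M\le2\|\cdot\|_*$. So Lemma 7 applies with $\sigma=C(v/\sqrt n+\bar\epsilon)$. Bernstein's inequality over $\mathcal U$ also gives $\|\bar z+\xi_y\|_*\le Cv\sqrt{k\Lambda/(nN)}+\bar\epsilon$. Together these bounds prove (12).

**Error of the gathered gradient.** Consider a query path from a normal node $j$ to a hub $y$ that avoids $\mathcal B$. Apply Lemma 3 with $r=e_y(\theta_j^t)+\xi_y+c_y^t$. By (12), the reply differs from $\nabla F(\theta_j^t)$, in the norm $\|\cdot\|_*$, by at most
$$E_t:=\lambda_FR_t/20+C\omega(R_t+\varepsilon)+C(\Delta+\lambda_F\varepsilon).$$

In each coordinate, at least $J/2$ replies have an absolute error no smaller than that of the median. At least $J/4$ of them come from paths that avoid $\mathcal B$. The squared error of the median is therefore at most $4/J$ times the sum of the squared errors over all such paths. Summing over any $2k$ coordinates gives
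$$\|G_j^t-\nabla F(\theta_j^t)\|_*\le2E_t.$$
The condition on $n$ ensures that $2C\omega\le\lambda_F/10$. So (8) holds with $E=C(\Delta+\lambda_F\varepsilon)$, and Lemma 2 completes the proof. □

### B.4 Proof of Proposition 1

*Proof.* Let $a=\alpha/1000$. Compare $\theta^*=0$ with the vector whose only nonzero entry is $av/\sqrt n$. The densities $f_0,f_1$ of one node's sample are at total variation distance at most $a$. So $(1-a)\max\{f_0,f_1\}$ has integral at most $1$, and some probability density $\bar f$ dominates it.

Make each node Byzantine independently with probability $a$. Under hypothesis $i$, a Byzantine node draws a sample from $(\bar f-(1-a)f_i)/a$ and follows the protocol. Under both hypotheses, the inputs of all nodes are then i.i.d. with density $\bar f$. Hence, under one of them, the error at $j$ is at least $av/(2\sqrt n)$ with probability at least $1/2$.

By the Chernoff bound, (1) fails with probability at most $m(e/1000)^{\alpha d}\le10^{-3}$. Also $\Pr(j\in\mathcal B)\le10^{-3}$. Averaging over the remaining sets $\mathcal B$ yields one for which the error event has probability at least $1/3$. □
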